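# Fines versus Transfers: How Much a Payment Scheme Must Observe to Deter Coalitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A payment scheme secures a game by charging the parties according to a random symbol emitted when play ends. We ask how many symbols are needed to deter all coalitions, when the designer chooses the emission probabilities and every deviating member of a coalition must lose $\delta$. We consider games of perfect information, without chance moves and with utilities in $[0,1]$, where $n$ parties move at most once in a fixed order. Under full observation, a deposit of $\Delta=1+\delta$ secures every such game. If the scheme may only levy fines, of size at most $D\ge\Delta$, we show that the worst-case number of symbols is $n^{\Delta/D}$, up to a polylogarithmic factor. If it may also transfer money between the parties, then for every fixed ratio $D/\Delta>1$ the number drops to $\log^3 n$, up to a factor $O(\log\log n)$. Both lower bounds hold for a single game with $n+1$ leaves. As a corollary, we determine the constant-error approximate nonnegative rank of the triangular matrix, up to a factor $O(\log\log n)$.

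## 1 Introduction

Deposits are a common way to keep anonymous parties honest. Each party locks up some money, and a contract decides afterwards how much to return. The contract rarely sees the interaction itself. It acts on a short and possibly random verdict from an oracle. Schwartzbach [Sch21] models such contracts as *payment schemes*: each leaf of a game emits one of $s$ symbols at random, and each symbol determines a payment for every party.

The model has two scarce resources, the deposit and the alphabet. It also admits two kinds of contract. A *fines-only* scheme returns to each party at most what they deposited. A *self-contained* scheme may also pay one party out of the deposits of others, provided it never needs outside money.

Coalitions make observation expensive. A contract facing a lone deviator has one culprit to punish, whereas a coalition of $t$ parties forces a single symbol to implicate $t$ parties at once. This leads to the following question.

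> *How many symbols does a payment scheme need to deter coalitions with a given deposit, and do transfers help?*

We answer it almost exactly for games in which the parties move once, in a fixed order.

### 1.1 Related Work

**Payment Schemes.** The closest work is [Sch21], whose model includes the fines-only agreements of George and Kamara [GK20] and coalitions in the style of [ADGH06]. It shows that implementing every utility matrix requires as many symbols as leaves. It also states a lower bound of $\Omega(1+\delta\sqrt n/s)$ on the largest deposit of a self-contained scheme, and matches it when $n$ and $s$ are constant. The factor $\sqrt n$ cannot hold with a constant independent of the game: if all utilities are zero and the first deviation ends the game, then two symbols and a collective fine of $\delta$ suffice for every $n$. We therefore study worst-case games, and our proofs do not use that bound.

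**Economics.** Li and Yang [LY18] study a principal who designs a monitoring technology with few outcomes. Sugaya and Wolitzky [SW26] relate cooperation in large repeated games to the per-capita capacity of the monitoring structure, assuming independent noise at each player. We assume no noise, and the only restriction on the oracle is its alphabet.

**Communication Complexity.** Our problem leads to the greater-than function on $\{1,\dots,n\}$. Its one-way randomized communication complexity is $\Omega(\log n)$ [MNSW98]. For advantage $\gamma$, the standard argument through augmented indexing gives $n^{\Omega(\gamma^2)}$ messages, whereas we obtain the exact exponent $\gamma$. Alon, Lee, Shraibman and Vempala [ALSV13] place the approximate rank of the associated triangular matrix between $\Omega(\log^2 n)$ and $O(\log^3 n)$; see also [Mal20]. For its approximate *nonnegative* rank, a measure studied in [KMSY14], we know of no published lower bound better than $\Omega(\log^2 n)$.

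Several of our tools are borrowed. Testing the triangular matrix against the Hilbert kernel goes back to Kwapień and Pełczyński [KP70], and Srinivasan and Yehudayoff [SY23] use it to compute the discrepancy of greater-than. Lemma 2 is a form of the classical exponential tail bound for conjugate functions [Zyg59]. The pigeonhole step in Lemma 4 resembles arguments for cover-free families [Für96]. Both constructions use the familiar device of hashing prefixes.

### 1.2 Our Contributions

Call a game *ordered* if it has perfect information and no chance moves, its utilities lie in $[0,1]$, and the parties move at most once, in the order $P_1,\dots,P_n$. Security means that, in every subgame, each member of a coalition who actually deviates loses at least $\delta\ge0$. The designer may choose the emission probabilities. We write $\Delta=1+\delta$, which is the deposit that suffices under full observation. All our lower bounds concern one ordered game, which we call the relay game.

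**Theorem 1 (Informal).** *Securing the relay game against coalitions of size $t$, using only fines of size at most $D\ge\Delta$, requires $\Omega(t^{\Delta/D})$ symbols, and $O(t^{\Delta/D}\log^7 t)$ symbols suffice. For $t=n$, the construction secures every ordered game.*

In terms of the deposit, the lower bound reads
$$D\ \ge\ \Delta\,\frac{\ln t}{\ln(650\,s)}.$$
It grows with the size of the coalition and decays only logarithmically in the size of the alphabet. It is tight up to a factor $1+o(1)$ whenever $(\log t)^{\omega(1)}\le s\le t$.

Transfers reduce the alphabet from polynomial to polylogarithmic size, and we determine the exponent of the logarithm.

**Theorem 2 (Informal).** *Fix any ratio $D/\Delta>1$. Every ordered game can be secured against all coalitions by a self-contained scheme with deposit at most $D$ and $O(\log^3 n)$ symbols. For the relay game, $\Omega(\log^3 n/\log\log n)$ symbols are necessary.*

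The lower bound in Theorem 2 is our main technical contribution. A direct use of Hilbert's inequality stops at $\log^2 n$. To go further, we show that in any scheme with few symbols, many parties owe a fixed amount of their expected refund to one small common set of symbols. Deleting these symbols leaves a smaller instance with smaller refunds, and this cannot be repeated often. The same argument shows that the approximate nonnegative rank of the triangular matrix, for constant error, is $\Omega(\log^3 n/\log\log n)$. This nearly closes the nonnegative version of the gap in [ALSV13].

Section 2 fixes the model, and Section 3 introduces the relay game. Sections 4 and 5 prove Theorems 1 and 2. Section 6 gives the application to nonnegative rank.

## 2 Preliminaries and Notation

We write $[n]=\{1,\dots,n\}$, and $\log$ has base 2. The nonnegative rank of a matrix is the least number of nonnegative rank-one matrices that sum to it. We use Hilbert's inequality: for vectors $u_i,v_j$ in a real Hilbert space,
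$$\Big|\sum_{i,j=1}^R\frac{\langle u_i,v_j\rangle}{i-j+1/2}\Big|\le\pi\Big(\sum_i\|u_i\|^2\Big)^{1/2}\Big(\sum_j\|v_j\|^2\Big)^{1/2}.\tag{1}$$
The scalar case is classical (see [SY23, Claim 2]). The general case follows by applying it to each coordinate and using Cauchy–Schwarz.

### 2.1 Payment Schemes

Consider a finite game of perfect information without chance moves. Its utility matrix $\mathbf U$ has a row for each party and a column for each leaf. An *information structure* with $s$ symbols is a matrix $\mathbf\Phi$ whose column $\phi_\ell$ is the distribution on $[s]$ emitted at leaf $\ell$. A *payment scheme* is a matrix $\mathbf\Lambda=(\lambda_{yk})\in\mathbb R^{n\times s}$, where $P_y$ pays $\lambda_{yk}$ on symbol $k$. The expected payments are $\mathbf M=\mathbf\Lambda\mathbf\Phi$, and the resulting utilities are $\mathbf E=\mathbf U-\mathbf M$.

The *deposit* is the largest entry of $\mathbf\Lambda$. The scheme is *self-contained* if all column sums of $\mathbf\Lambda$ are nonnegative, and *fines-only* if all entries are nonnegative.

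### 2.2 Game-Theoretic Security

Each internal node has one designated honest move. Let $h(v)$ be the leaf reached by honest play from $v$. For a leaf $\ell$ below $v$, let $\mathrm{Dev}(v,\ell)$ be the set of parties who make a dishonest move on the path from $v$ to $\ell$.

**Definition 1.** The pair $(\mathbf\Phi,\mathbf\Lambda)$ is *$\delta$-strong $t$-robust*, or *$t$-secure* for short, if
$$\mathbf E_{y,h(v)}\ge\mathbf E_{y,\ell}+\delta$$
whenever $\ell$ lies below $v$, $|\mathrm{Dev}(v,\ell)|\le t$, and $P_y\in\mathrm{Dev}(v,\ell)$.

This is the requirement of [Sch21, Definition 3], imposed on the deviating parties as in the explanation accompanying that definition. One may also constrain *bystanders*, meaning coalition members who do not deviate. Our lower bounds then hold a fortiori. Section 3.1 explains what happens to the upper bounds.

## 3 The Relay Game

A fraudulent request is handed along a chain of $n$ validators. When it reaches $P_y$, the honest move is to stop it, which ends the game at leaf $y-1$. Otherwise, $P_y$ collects a bribe of 1 and passes it on. If $P_n$ passes it on, the game ends at leaf $n$. Thus the leaves are $0,\dots,n$, and $\mathbf U_{yx}=\mathbf 1[y\le x]$. We denote this game by $G_n$.

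**Lemma 1.** *A pair $(\mathbf\Phi,\mathbf\Lambda)$ is $t$-secure for $G_n$ if and only if*
$$\mathbf M_{yx}-\mathbf M_{yj}\ge\Delta\qquad\text{for all } 0\le j<y\le x\le n\text{ with }x-j\le t.\tag{2}$$
*If (2) holds with $t=n$, then every ordered game on $n$ parties has an information structure on the same alphabet for which $\mathbf\Lambda$ is $n$-secure.*

*Proof.* The node of $P_{j+1}$ has honest leaf $j$. The parties who deviate on the way from this node to leaf $x>j$ are $P_{j+1},\dots,P_x$, and each of them gains exactly 1. This gives (2).

In an ordered game, let $x(\ell)$ be the index of the last party to deviate on the path from the root to $\ell$, or 0 if there is none. Let $\ell$ emit a symbol from $\phi_{x(\ell)}$. If $P_y\in\mathrm{Dev}(v,\ell)$, then $x(h(v))<y\le x(\ell)$. So $P_y$ pays at least $1+\delta$ more at $\ell$ than at $h(v)$, and gains at most 1. ∎

Hence the relay game is the hardest ordered game to secure against all coalitions. Revealing $x$ and fining $P_1,\dots,P_x$ secures it with $n+1$ symbols and deposit $\Delta$.

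### 3.1 Bystanders

In our constructions for $G_n$ with $t=n$, a bystander can gain a small amount. The gain is $O(D/\log n)$ in Section 4, by (3), and at most $\eta\Delta$ for a chosen $\eta>0$ in Section 5, by (5). Some slack of this kind is unavoidable with a small alphabet and deposit.

**Proposition 1.** *Suppose a self-contained scheme with deposit $D$ is 2-secure for $G_n$, and no bystander in a coalition of two gains anything in any subgame. Then $s\ge1+n\Delta/D$.*

*Proof.* Let $Z_{yx}=\mathbf M_{yx}-\mathbf M_{y,x-1}$ for $x,y\in[n]$. Consider the coalition $\{P_x,P_y\}$ at the node of $P_x$, with only $P_x$ deviating. This shows $Z_{yx}\ge0$ for $y\ne x$, and $Z_{xx}\ge\Delta$.

The vectors $\phi_x-\phi_{x-1}$ have coordinate sum zero, so $\operatorname{rank}Z\le s-1$. The row sums $z_y=\mathbf M_{yn}-\mathbf M_{y0}$ satisfy $\sum_yz_y\le nD$, because $\sum_y\mathbf M_{y0}\ge0$. The stochastic matrix $(Z_{yx}/z_y)$ has at most $s-1$ nonzero eigenvalues, each of modulus at most 1. Taking its trace gives $s-1\ge\sum_y\Delta/z_y\ge n\Delta/D$. ∎

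So if bystanders are constrained exactly, deposits of $O(\Delta)$ require a linear alphabet. From now on we use Definition 1.

## 4 Fines-Only Schemes

**Theorem 1.** *Let $2\le t\le n$, $D\ge\Delta$ and $\gamma=\Delta/D$. The least number $s$ of symbols for which $G_n$ has a $t$-secure fines-only scheme with deposit at most $D$ satisfies*
$$t^\gamma/650\ \le\ s\ \le\ C\,t^\gamma\log^7t,$$
*where $C$ is an absolute constant. For $t=n$, the upper bound holds for every ordered game.*

We prove the two inequalities in turn. The last claim then follows from Lemma 1.

### 4.1 Upper Bound: Random Windows

The oracle reveals a random window of the bits of the leaf, together with a fingerprint of the preceding bits. A party is fined when this appears to prove that they deviated.

**Proposition 2.** *$G_n$ has a $t$-secure fines-only scheme with deposit at most $D$ and $O(t^\gamma\log^7t)$ symbols, which charges nothing when all parties are honest.*

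*Proof.* Let $K$ be the least power of two with $K\ge2\log t+6$. Put $N=\lceil\log(2Kt)\rceil$ and $w=\lceil\gamma N\rceil+3$. Then $N\le K$ and $2^N\le4Kt$.

Suppose first that $w>N$. Then $(1-\gamma)N<3$, so $2t<16t^\gamma$. Let leaf $x$ emit $x\bmod 2t$, and fine $P_y$ the amount $\Delta$ exactly when $(x-y)\bmod 2t<t$. This satisfies (2).

Now suppose $w\le N$. At leaf $x$, the oracle independently draws a uniform shift $c\in\{0,\dots,K-1\}$, position $p\in[N]$, and field element $\alpha\in\mathbb F_{K^2}$. Write
$$X=2\big((x+ct)\bmod Kt\big)+1,\qquad Y=2\big((y+ct)\bmod Kt\big)$$
as $N$-bit strings, most significant bit first. The *window* consists of $w$ cyclically consecutive positions starting at $p$. It is the union of $I=\{p,\dots,\min(N,p+w-1)\}$ and the possibly empty set $J=\{1,\dots,p+w-1-N\}$. Let $\mathrm{fp}(X)=\sum_{i<p}X_i\alpha^i$. The oracle emits
$$(c,\,p,\,\alpha,\,\mathrm{fp}(X),\,X_I,\,X_J).$$
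Comparing strings lexicographically, we fine $P_y$ the amount $D$ if

- $X_J>Y_J$, or
- $\mathrm{fp}(X)=\mathrm{fp}(Y)$ and $X_I>Y_I$.

Otherwise, $P_y$ pays nothing. The number of symbols is at most $K\cdot N\cdot K^4\cdot2^w\le64K^7t^\gamma$.

Fix $c$. As $X$ is odd and $Y$ is even, there is a first position $d$ where they differ, and $d$ lies in the window with probability $w/N$. If $X>Y$ and $d$ lies in the window, then $P_y$ is fined. In every other case, a fine requires distinct prefixes $X_{<p}\ne Y_{<p}$ to have equal fingerprints. This has probability at most $N/K^2\le1/K$.

If $|x-y|\le t$, then for all but at most one shift $c$, no multiple of $Kt$ lies in $(\min(x,y)+ct,\max(x,y)+ct]$. For these shifts, $X>Y$ if and only if $x\ge y$. Therefore, for $|x-y|\le t$,
$$\frac{\mathbf M_{yx}}D\in\Big[\frac wN-\frac1K,\ \frac wN+\frac1K\Big]\ \text{ if }x\ge y,\qquad\frac{\mathbf M_{yx}}D\in\Big[0,\ \frac2K\Big]\ \text{ if }x<y.\tag{3}$$
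The gap between these intervals is $w/N-3/K\ge(w-3)/N\ge\gamma$, which gives (2).

Finally, in either case, let leaf 0 instead emit a new symbol on which nobody pays. This can only lower $\mathbf M_{y0}$, so it preserves (2). ∎

### 4.2 Lower Bound: Conjugate Functions

The idea is to apply a Hilbert transform along the chain of parties. At leaf $x$, the expected fines jump at position $x$ relative to each party's baseline, and this makes the transform about $\gamma\ln t$ there. The fines attached to any one symbol can have so large a transform at only an $O(t^{-\gamma})$ fraction of the positions.

For measurable $f:(0,t]\to[0,1]$, define
$$Hf(\xi)=\int_0^tf(u)\,\kappa(\xi-u)\,du,\qquad\kappa(v)=\frac v{1+v^2}.$$
Throughout this subsection, probabilities and expectations are over a uniform $\xi\in(0,t)$.

**Lemma 2.** *For every real $a$, we have $\Pr[Hf(\xi)\ge a]\le8e^{1-a}$.*

*Proof.* On the upper half-plane, let $F(z)=\int_0^t\frac{f(u)}{z-u}\,du$. Then $\operatorname{Im}F\in[-\pi,0]$ and $\operatorname{Re}F(\xi+\mathrm i)=Hf(\xi)$. The analytic function $\omega=\mathrm i\,e^{F-a}$ therefore has nonnegative real part, and
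$$\psi=\operatorname{Re}\frac{\omega}{\omega+1}=\frac{|\omega|^2+\operatorname{Re}\omega}{|\omega|^2+2\operatorname{Re}\omega+1}$$
is harmonic with values in $[0,1]$. Moreover, $\psi\le|\omega|$ everywhere, and $\psi\ge1/2$ wherever $|\omega|\ge1$.

At $z_0=t/2+\mathrm i(t+1)$ we have $|F(z_0)|\le1$, so $\psi(z_0)\le e^{1-a}$. Poisson's formula for the half-plane $\operatorname{Im}z>1$ gives
$$\psi(z_0)=\frac1\pi\int_{\mathbb R}\frac{t\,\psi(v+\mathrm i)}{(v-t/2)^2+t^2}\,dv\ \ge\ \frac{2}{5\pi}\Pr[Hf(\xi)\ge a].$$
The lemma follows since $5\pi/2<8$. ∎

**Proposition 3.** *Every $t$-secure fines-only scheme for $G_n$ with deposit at most $D$ has $s\ge t^\gamma/650$.*

*Proof.* For $y\in[t]$, let $\theta_y=\max_{j<y}\mathbf M_{yj}/D$. Define functions from $(0,t]$ to $[0,1]$ by $\theta(u)=\theta_{\lceil u\rceil}$ and $f_k(u)=\lambda_{\lceil u\rceil k}/D$. With $a_0=1+\ln(8s)$, Lemma 2 and a union bound give
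$$\mathbb E\max_kHf_k(\xi)\le a_0+\int_{a_0}^\infty8s\,e^{1-a}\,da=\ln(8s)+2.\tag{4}$$

Fix $\xi$, put $x=\lfloor\xi\rfloor$, and let $g=\sum_k\phi_x(k)f_k-\theta$. Thus $g(u)=\mathbf M_{\lceil u\rceil x}/D-\theta_{\lceil u\rceil}$. There are three ranges of $u$.

- For $u\le x$, we have $g(u)\ge\gamma$ by (2), and $\kappa(\xi-u)\ge0$.
- For $x<u\le\xi$, we have $g(u)\ge-1\ge\gamma-2$, and $\kappa(\xi-u)\ge0$.
- For $u>\xi$, both $g(u)$ and $\kappa(\xi-u)$ are nonpositive.

Since $\phi_x$ is a probability distribution, it follows that
$$\max_kHf_k(\xi)-H\theta(\xi)\ \ge\int_0^tg(u)\kappa(\xi-u)\,du\ \ge\ \gamma\int_0^\xi\kappa-2\int_0^1\kappa\ \ge\ \gamma\ln\xi-\ln2.$$

The baseline $\theta$ contributes little on average. In the first integral below, the integrand is nonnegative for $u\le t/2$, so
$$\mathbb E\,H\theta(\xi)=\frac1{2t}\int_0^t\theta(u)\ln\frac{1+(t-u)^2}{1+u^2}\,du\ \ge\ -\frac1t\int_{t/2}^t\ln\frac u{t-u}\,du=-\ln2.$$
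As $\mathbb E\ln\xi=\ln t-1$, comparison with (4) yields $\gamma(\ln t-1)-2\ln2\le\ln(8s)+2$. Hence $t^\gamma\le32e^3s<650s$. ∎

## 5 Self-Contained Schemes

With transfers, a symbol may carry a large reward for a few parties, financed by all the others. The payments are then not bounded below by $-O(D)$, so the preceding argument no longer applies.

**Theorem 2.** *The following hold with absolute implied constants.*

1. *For every $n\ge2$ and $0<\eta\le1$, every ordered game on $n$ parties has an $n$-secure self-contained scheme with deposit at most $(1+\eta)\Delta$ and $O(\eta^{-2}\log^3n)$ symbols. It charges nothing when all parties are honest.*
2. *Let $4\le t\le n$. Suppose $G_n$ has a $t$-secure self-contained scheme with deposit at most $D$, and put $B=nD/(t\Delta)$. Then $B\ge1$ and*
$$s=\Omega\Big(\frac{\log^3t}{B^4\log\log t}\Big).$$

For $t=n$ we have $B=D/\Delta$. So the deposit in part 1 is optimal up to the factor $1+\eta$, and for fixed $\eta$ the alphabet is optimal up to a factor $O(\log\log n)$.

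### 5.1 Upper Bound: Rewards from a Factorization

We begin with a nonnegative variant of the $O(\log^3n)$ bound of [ALSV13].

**Lemma 3.** *Let $c\ge2$ be an integer and $N=\lceil\log(n+1)\rceil$. There is a matrix $A$ of nonnegative rank at most $18c^2N^3$ such that*
$$0\le A_{yx}-\mathbf 1[x<y]\le1/c\qquad\text{for all }y\in[n],\ x\in\{0,\dots,n\}.$$

*Proof.* Write $x$ and $y$ with $N$ bits. Then $x<y$ exactly when some position $p$ has $x_{<p}=y_{<p}$, $x_p=0$ and $y_p=1$, and such a position is unique.

Put $r=3cN$ and $q=6cN$. Choose independent uniformly random functions $g_{pj}:\{0,1\}^{p-1}\to[q]$ for $p\in[N]$ and $j\in[r]$, and let
$$A_{yx}=\frac1r\sum_{p\in[N]}\sum_{j\in[r]}\sum_{z\in[q]}\mathbf 1[y_p=1,\ g_{pj}(y_{<p})=z]\cdot\mathbf 1[x_p=0,\ g_{pj}(x_{<p})=z].$$
This is a sum of $Nrq=18c^2N^3$ nonnegative matrices of rank at most one.

The positions with equal prefixes contribute exactly $\mathbf 1[x<y]$. The remainder is $1/r$ times the number of successes in at most $Nr$ independent trials, each with success probability $1/q$. It reaches $1/c=3N/r$ with probability at most
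$$\binom{Nr}{3N}q^{-3N}\le(e/6)^{3N}<8^{-N}.$$
A union bound over at most $4^N$ pairs $(x,y)$ finishes the proof. ∎

We turn the factorization into a scheme by a normalization like the one used for protocols that compute a matrix in expectation [FFGT15].

*Proof of Theorem 2, part 1.* Let $c=1+\lceil2/\eta\rceil$, $L=\Delta/(1-1/c)$ and $D=L(1+1/c)$, so that $D\le(1+\eta)\Delta$. Write the matrix of Lemma 3 as $A_{yx}=\sum_k\alpha_k(y)\beta_k(x)$ with nonnegative factors. Discard the zero terms, and rescale so that each $\alpha_k$ has average $1+1/c$ over $y\in[n]$. Averaging $A_{yx}\le1+1/c$ over $y$ shows that $\sum_k\beta_k(x)\le1$.

A leaf $x\ge1$ emits $k$ with probability $\beta_k(x)$, and a symbol $\bot$ with the remaining probability. Leaf 0 emits a symbol $\top$. Set
$$\lambda_{yk}=D-L\alpha_k(y),\qquad\lambda_{y\bot}=D,\qquad\lambda_{y\top}=0.$$
All entries are at most $D$, and each column sums to 0 or $nD$. We have $\mathbf M_{y0}=0$, and $\mathbf M_{yx}=D-LA_{yx}$ for $x\ge1$. Hence
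$$\mathbf M_{yx}\in[L,\ L+L/c]\ \text{ if }x\ge y,\qquad\mathbf M_{yx}\in[0,\ L/c]\ \text{ if }x<y.\tag{5}$$
The gap is $L-L/c=\Delta$, so Lemma 1 applies. ∎

### 5.2 Lower Bound: Peeling Ladders

We isolate the structure that security imposes on the refunds.

**Definition 2.** A *ladder* of length $m$ and gap $g$, with parameters $(s,W,\Theta)$, is a sequence of *rungs* $(a_i,b_i,\theta_i)$ for $i\in[m]$. Here $a_i,b_i\in\mathbb R^s_{\ge0}$, $\|a_i\|_1\le W$, $\|b_i\|_1\le1$ and $0\le\theta_i\le\Theta$, and we require
$$\langle a_i,b_j\rangle\ge\theta_i+g\ \text{ for }j\le i,\qquad\langle a_i,b_j\rangle\le\theta_i\ \text{ for }j>i.$$

Every subsequence of a ladder is again a ladder, and we allow the empty one.

**Lemma 4.** *If $W\ge s\ge1$ and $\Theta\ge1$, then every ladder with gap 1 satisfies*
$$\ln(m+1)=O\big(\Theta\,(W\ln 2W)^{1/3}\big).$$

*Proof.* Let $r$ be a positive integer, to be chosen at the end, and put
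$$Q=25W^3,\qquad R=\big\lceil\exp\big(1+13\sqrt{W/r}\big)\big\rceil.$$

*Step 1: Rounding.* Round the entries of each $a_i$ down to multiples of $1/4$, and those of each $b_j$ down to multiples of $1/(4W)$. No inner product increases, and each decreases by at most $\|b_j\|_1/4+\|a_i\|_1/(4W)\le1/2$. We obtain a ladder of gap $1/2$ with entries on these grids. Call any such ladder *rounded*. In a rounded ladder, a triple $(k,a_{ik},b_{jk})$ has at most $s(4W+1)^2\le Q$ possible values.

Call a pair $j\le i$ *heavy* if some set $S$ of at most $r$ coordinates satisfies $\sum_{k\in S}a_{ik}b_{jk}\ge1/4$.

*Step 2: Any $R$ consecutive rungs of a rounded ladder contain a heavy pair.* Suppose not, and number the rungs $1,\dots,R$. Let $\tau=1/(4r)$, and consider the truncated inner products
$$T_{ij}=\sum_k\min(a_{ik}b_{jk},\ \tau).$$
For $j\le i$, the pair is not heavy. So fewer than $r$ of the products $a_{ik}b_{jk}$ exceed $\tau$, and those that do sum to less than $1/4$. Hence $T_{ij}\ge\theta_i+1/4$ for $j\le i$, while $T_{ij}\le\theta_i$ for $j>i$. Every term on the left below is therefore nonnegative, and
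$$\sum_{i,j}\frac{T_{ij}-\theta_i}{i-j+1/2}\ \ge\ \frac14\sum_{i=1}^R\sum_{d=1}^i\frac1d\ \ge\ \frac14\ln R!\ \ge\ \frac R4(\ln R-1).\tag{6}$$

On the other hand, the $T_{ij}$ are inner products of short vectors. In $L^2([s]\times(0,\infty))$, define
$$\tilde a_i(k,u)=a_{ik}\,\mathbf 1[a_{ik}u\le\tau],\qquad\tilde b_j(k,u)=\mathbf 1[u\le b_{jk}].$$
Then $\langle\tilde a_i,\tilde b_j\rangle=T_{ij}$, $\|\tilde a_i\|^2=\tau\|a_i\|_1\le\tau W$, and $\|\tilde b_j\|^2=\|b_j\|_1\le1$. In particular, $0\le\theta_i\le T_{ii}\le\sqrt{\tau W}$.

Apply (1) once to these vectors, and once to the scalars $u_i=\theta_i$ and $v_j=1$. This bounds the left side of (6) by $2\pi R\sqrt{\tau W}$. Thus $\ln R\le1+4\pi\sqrt{W/r}$, contradicting the choice of $R$.

*Step 3: Peeling.* Take a rounded ladder of length $m$ whose thresholds $\theta_i$ are at most $\Theta'$. We construct a rounded ladder with thresholds at most $\Theta'-1/4$ whose length $m'$ satisfies
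$$m+1\le2RQ^r(m'+1).\tag{7}$$

If $m<R$, the empty ladder will do. Otherwise, form $\lfloor m/R\rfloor$ disjoint blocks of $R$ consecutive rungs. From each block, choose a heavy pair $j\le i$ with a witness $S$, and form the rung $(a_i,b_j,\theta_i)$. These rungs, in the order of their blocks, form a rounded ladder.

The *type* of such a rung is the set $\{(k,a_{ik},b_{jk}):k\in S\}$. It is a nonempty set of at most $r$ triples, so there are at most $Q^r$ types. Keep only the rungs of the most common type, and denote their number by $m'+1$. Then $\lfloor m/R\rfloor\le Q^r(m'+1)$, which implies (7).

The kept rungs have a common set $S$, on which all their $a$-vectors agree and all their $b$-vectors agree. So the coordinates in $S$ contribute the same amount $\mu\ge1/4$ to the inner product of *every* kept $a$-vector with *every* kept $b$-vector. Set these coordinates to zero, and subtract $\mu$ from every threshold. This preserves the grids, the norm bounds, and both inner product conditions.

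Each new threshold, except possibly the last, is at least the inner product of its $a$-vector with a later $b$-vector, and so is nonnegative. Discarding the last rung gives the required ladder.

*Step 4: Iteration.* Thresholds are nonnegative, so after $\lfloor4\Theta\rfloor+1\le5\Theta$ rounds of peeling the ladder is empty. By (7),
$$\ln(m+1)\le5\Theta\ln(2RQ^r)=O\Big(\Theta\big(\sqrt{W/r}+r\ln Q\big)\Big).$$
Choose $r=\lceil(W/\ln^2Q)^{1/3}\rceil$. Then $\sqrt{W/r}+r\ln Q\le2(W\ln Q)^{1/3}+\ln Q$. The lemma follows, because $\ln Q=O(\ln2W)$ and $\ln^2Q=O(W)$. ∎

*Proof of Theorem 2, part 2.* Define the normalized refunds $a_{yk}=(D-\lambda_{yk})/\Delta\ge0$. Since the scheme is self-contained,
$$\sum_{y\le t}a_{yk}\le\sum_{y\le n}a_{yk}\le nD/\Delta=tB\qquad\text{for every symbol }k.\tag{8}$$
For $y\in[t]$, let $b_y=\phi_{y-1}$ and $\theta_y=\max_{y\le x\le t}\langle a_y,\phi_x\rangle\ge0$. We have $\langle a_y,\phi_x\rangle=(D-\mathbf M_{yx})/\Delta$. So by (2), the triples $(a_y,b_y,\theta_y)$ satisfy the inner product conditions of Definition 2 with gap 1.

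By (8), the average of $\|a_y\|_1$ over $y\in[t]$ is at most $sB$. Also $\theta_y+1\le\langle a_y,\phi_0\rangle$, so the average of $\theta_y+1$ is at most $B$. In particular, $B\ge1$.

By Markov's inequality, at least $t/2$ indices satisfy both $\|a_y\|_1\le4sB$ and $\theta_y\le4B$. They form a ladder with parameters $(s,4sB,4B)$, and Lemma 4 gives
$$\log^3t=O\big(B^4s\log(8sB)\big).$$
If $sB\le\log^3t$, then $\log(8sB)=O(\log\log t)$ and the claim follows. Otherwise $s>\log^3t/B$, which is stronger than the claim. ∎

## 6 Case Study: Approximate Nonnegative Rank

The *$\varepsilon$-approximate nonnegative rank* of a matrix is the least nonnegative rank of a nonnegative matrix within entrywise distance $\varepsilon$ of it.

**Corollary 1.** *For every fixed $0<\varepsilon<1/2$, the $\varepsilon$-approximate nonnegative rank of the $n\times n$ matrix $(\mathbf 1[j\le i])$ is $\Omega(\log^3n/\log\log n)$ and $O(\log^3n)$.*

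*Proof.* The upper bound is Lemma 3 with $c=\lceil1/\varepsilon\rceil$, $y=i$ and $x=j-1$.

For the lower bound, let $A_{ij}=\langle\alpha_i,b_j\rangle$ be an approximation with $\alpha_i,b_j\in\mathbb R^s_{\ge0}$ and $s$ minimal. Rescale each coordinate $k$ so that $b_{jk}$ has average $1/(4s)$ over $j$. Then $\|b_j\|_1$ has average $1/4$. The average of $\|\alpha_i\|_1$ is $4s$ times the average entry of $A$, and hence at most $6s$. So at least $n/2$ indices $i$ satisfy both $\|b_i\|_1\le1$ and $\|\alpha_i\|_1\le24s$.

Put $\Theta=1/(1-2\varepsilon)$. On these indices, the rungs $(\Theta\alpha_i,\,b_i,\,\Theta\varepsilon)$ form a ladder of gap 1 with parameters $(s,24s\Theta,\Theta)$. Lemma 4 gives $s\log(2s)=\Omega(\log^3n)$, and the claim follows. ∎

## 7 Conclusion and Future Work

For ordered games, we determined the trade-off between fines and alphabet size against arbitrary coalitions, up to a polylogarithmic factor in the alphabet. Transfers reduce the alphabet to about $\log^3n$ symbols at a nearly optimal deposit, and no self-contained scheme with deposit $O(\Delta)$ does substantially better on the relay game.

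Three questions remain. The first is whether the factor $\log\log n$ in Theorem 2 can be removed. The second is the full trade-off for self-contained schemes when $D/\Delta$ grows or $t$ is much smaller than $n$; we do not claim that the factor $B^4$ is tight. The third is whether Corollary 1 extends to ordinary approximate rank. Our peeling argument relies on nonnegativity and does not address that case.
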